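# Causal Path Extrapolation: How Large Experiments Must Be under Bounded Influence and Arbitrary Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on one variable at a time identify linear causal models with latent common causes, while general discrete models can require experiments on all but one variable. We determine how large experiments must be to predict the effect of every joint intervention on every variable to accuracy ε. Latent common causes are unrestricted and may modify every mechanism. We assume that, given their values, the direct influences on each variable sum to at most α and the $n$-way interactions among its causes sum to at most $\kappa^n$. For acyclic models with $N$ observed binary variables, small ε and $N\ge 2+\log_2(1/\varepsilon)$, there are exactly three regimes. The required size is $\Theta(\log(1/\varepsilon))$ if $0<\alpha<1$. It is $\Theta(\sqrt{N\log(1/\varepsilon)})$ if $\alpha\ge1$ and $\kappa=0$. It is $\Theta(N)$ if $\alpha\ge1$ and $\kappa>0$, where the case $\alpha=1$ uses latent mediators. The first bound is independent of $N$, although its constant is large. It extends to bounded continuous variables, to feedback, and to strong influences whose sum over directed paths is bounded.

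## 1 INTRODUCTION

Does losing a job damage health directly, or only by way of sleep, diet, drinking, debt and a hundred other things? Observation alone cannot tell us, since unmeasured traits affect all of these variables. An experiment could: assign employment at random while holding the hundred other variables fixed. But nobody can run that experiment. In practice only a few variables can be controlled at once. Call their number the *size* of the experiment.

Eberhardt and Scheines, in *Causal Path Computation*, asked which assumptions make small experiments sufficient when there are latent variables. Their answer was linearity.

**Theorem 1.1** (Eberhardt and Scheines: Single Interventions, Linear). *In an acyclic linear model with latent common causes, $N$ experiments of size one determine the causal graph over the $N$ observed variables.*

Their algorithm obtains a direct effect by subtracting products of edge coefficients from a total effect. They doubted that this could be carried over to discrete models with interacting causes, and conjectured that it could when interactions are absent.

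Single interventions have since been shown to suffice for linear models with feedback and for noisy-or models (Hyttinen et al. 2012, 2011). They also identify joint effects under additive Gaussian noise (Saengkyongam & Silva 2020), and for an additive outcome with independent confounders (Kekić et al. 2025). Each of these results restricts how the latent variables act. Without restrictions, size $N-1$ can be necessary (Eberhardt 2013). The nonparametric algorithms of Kocaoglu et al. (2017) and Addanki et al. (2020) economize on the number or cost of experiments, but may intervene on many variables at once.

Restricting the latent variables is a serious matter. If they merely alter the coefficients of a linear model, the average effect along a path is no longer the product of the average effects along its edges (Glynn 2012). We therefore let them act in any way, and ask when small experiments determine large ones to a prescribed accuracy. It turns out that additivity among the remaining causes is neither necessary nor sufficient for experiments of bounded size. Once interactions are suitably bounded, what matters is whether influence dies out along directed paths.

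## 2 EXTRAPOLATING FROM SMALL EXPERIMENTS

A *model* has an exogenous latent variable $U$, with arbitrary range and distribution, and finitely many variables $X_j$ in an unknown causal order. Of these, $N$ are observed. Any others are *latent mediators*. Given $U=u$, each $X_j$ is drawn from a *mechanism* $K_j^u(\cdot\mid x)$ that depends on the earlier variables. An experiment $\mathrm{do}(\mathbf A=\mathbf a)$ sets the observed variables in $\mathbf A$ to fixed values and reveals the joint distribution of the observed variables. Passive observation has size zero. Randomized trials are mixtures of such experiments.

Each $X_j$ ranges over a compact metric space of diameter at most one. Discrete variables have distance one between distinct values. For a function $f$ and a nonempty set $S$ of its arguments, put

$$\delta_S(f)=\sup_{x,x'}\frac{\left|\sum_{R\subseteq S}(-1)^{|S\setminus R|}f(x'_R,x_{-R})\right|}{\prod_{i\in S}d(x_i,x_i')},$$

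where $x'_i\ne x_i$ for all $i\in S$. For a single argument this is the largest effect of changing it. For several it is their largest interaction.

**Definition 2.1** (Influence). *Let $c_{j,S}(u)$ be the supremum of $\delta_S\left(\int h(y)K_j^u(dy\mid\cdot)\right)$ over all 1-Lipschitz $h$. The influence of $X_i$ on $X_j$ is $c_{ji}=c_{j,\{i\}}$.*

For binary $X_j$, $c_{j,S}$ is just $\delta_S$ of the probability that $X_j=1$.

**Definition 2.2** (Total Influence, Path Sum, Interaction Scale). *Each of the following bounds is required for all $j$ and $u$. A model has*

1. *total influence α if $\sum_i c_{ji}\le\alpha$;*
2. *path sum $W$ if $v_j\le W$, where $v_j$ is the sum, over all directed paths ending in $X_j$, of the product of the influences along the path, the trivial path contributing 1;*
3. *interaction scale κ if $\sum_{|S|=n}c_{j,S}\le\kappa^n$ for all $n\ge2$.*

*A model with $\kappa=0$ is non-interactive.*

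None of these conditions limits the effects of $U$ or the number of parents. Total influence $\alpha<1$ is the condition of Dobrushin (1968), and gives $W=1/(1-\alpha)$. Any α gives $W=\sum_{i\le D}\alpha^i$ if paths have at most $D$ edges. Familiar mechanisms have bounded interaction scale:

- A discrete mechanism that consults at most $r$ parents, which $u$ may choose, has $\kappa=r$, since $c_{j,S}\le2^{|S|-1}$.
- A noisy-or whose link probabilities $b_i(u)$ sum to at most $B$ has $\alpha=\kappa=B$, since $c_{j,S}\le\prod_{i\in S}b_i$.
- A logistic mechanism with $\sum_i|b_i(u)|\le B$ has $\alpha=B/4$ and $\kappa=B$, since the $n$th derivative of the logistic function is bounded by $n!$.

For a function $g$ of the observed variables let $\|g\|=\sum_{S\ne\emptyset}4^{-|S|}\delta_S(g)$. The indicator of an event concerning $\ell$ discrete variables has $\|g\|\le(3/2)^\ell$. Throughout,

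$$\sigma=64(1+\kappa)^2W^2,\qquad C=2\sigma e^{\sigma}.$$

**Theorem 2.3** (Joint Effects, Bounded Path Sum). *Suppose a model has path sum $W$ and interaction scale κ. For every $\mathbf A$, $\mathbf a$ and $g$, Algorithm 3.3 uses experiments of size at most $k$ and computes $E[g\mid\mathrm{do}(\mathbf A=\mathbf a)]$ with error at most $C\|g\|e^{-k/C}$.*

The same holds for causal structure. For observed binary variables, let the *strength* $s(X,Y)$ be the largest change in $P(Y=1)$ obtained by switching $X$ while all other observed variables except $Y$ are held fixed.

**Theorem 2.4** (Direct Causes, Bounded Path Sum). *Under the same assumptions, with binary observed variables, experiments of size at most $k+1$ give estimates $\hat s$ such that for every $Y$,*

$$\sum_{X\ne Y}|\hat s(X,Y)-s(X,Y)|\le C^2e^{-k/C}.$$

The error is summed over all candidate causes, so the bound is informative even when there are many weak edges. If all nonzero strengths exceed ε, size $O(\log(1/\varepsilon))$ determines exactly which strengths are nonzero.

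We now classify all values of α and κ. Consider the acyclic models with total influence α, interaction scale κ and $N$ observed variables, in which all variables but $U$ are binary. Let $k^*$ be the least $k$ with the following property: any two such models that agree in all experiments of size at most $k$ also agree to within ε on every $P(Y=1\mid\mathrm{do}(\mathbf A=\mathbf a))$.

**Theorem 2.5** (Three Regimes, Binary Variables). *Fix $\alpha>0$ and $\kappa\ge0$. For all sufficiently small ε and all $N\ge2+\log_2(1/\varepsilon)$, with constants depending only on α and κ:*

1. *if $\alpha<1$, then $k^*=\Theta(\log(1/\varepsilon))$;*
2. *if $\alpha\ge1$ and $\kappa=0$, then $k^*=\Theta(\sqrt{N\log(1/\varepsilon)})$;*
3. *if $\alpha\ge1$ and $\kappa>0$, then $k^*=\Theta(N)$.*

*The same bounds hold when latent mediators are excluded, except possibly for $\alpha=1$, $\kappa>0$.*

Proofs are in the appendix. They build on several known ideas. Cortez et al. (2022) extrapolate in the fraction of units treated in a network experiment, assuming that outcomes are low-degree polynomials in the treatments. Here the degree may be as large as $N$, and the regularity has to be derived from the mechanisms. That weak dependence yields analyticity is a theme of statistical mechanics (Israel 1976), and our continuation step is the interpolation method of Barvinok (2016). The square root comes from approximate inclusion–exclusion (Linial & Nisan 1990, Kahn et al. 1996).

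### 2.1 EXAMPLE

Suppose $X\to M\to Y$, with both coefficients equal to $b$ in half of the population and to $-b$ in the other half. Single interventions find no average effect of $X$ on $M$, none of $M$ on $Y$, and an effect $b^2$ of $X$ on $Y$. Path computation reports a direct edge that does not exist.

Holding $M$ fixed would expose the error. But suppose there are $m$ intermediate variables, and that in each individual the effect travels through zero, one or two of them, chosen by $U$. No small set need block all of these paths. Let $b_s$ be the average effect carried by paths with $s$ intermediate variables. If we hold $i$ randomly chosen intermediate variables fixed, the effect of $X$ on $Y$ is

$$b_0+b_1\left(1-\frac im\right)+b_2\left(1-\frac im\right)\left(1-\frac i{m-1}\right).$$

This is a quadratic in $i$. Its values at $i=0,1,2$ determine its value at $i=m$, which is the direct effect $b_0$. So size three is enough, whatever $m$ is. The computation is linear in the experimental means, and therefore commutes with averaging over $U$.

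Long paths make things harder. Suppose that paths with $s$ intermediate variables carry an effect proportional to $\alpha^s$, and that each intermediate variable is held fixed with probability $p$. For large $m$ the effect is approximately proportional to $1/(1-\alpha+\alpha p)$. Small experiments reveal the first Taylor coefficients at $p=0$, but for $\alpha>1/2$ the Taylor series diverges at $p=1$. The coefficients must be reweighted.

## 3 ALGORITHMS

Fix a target $\mathrm{do}(\mathbf A=\mathbf a)$ and an outcome $g$, and let $m=|\mathbf A|$. We assume $m>k$, since otherwise the target experiment can be run as it stands.

**Definition 3.1** (Partial Intervention Means). *Let $\mu_i$ be the mean of $g$ when a uniformly random subset of $i$ variables in $\mathbf A$ is set to its values in $\mathbf a$.*

**Definition 3.2** (Weights). *Let $\varphi(\zeta)=-\sigma^{-1}\log\left(1-(1-e^{-\sigma})\zeta\right)$. Let $\gamma_n$ be the sum of the Taylor coefficients of $\varphi^n$ of degree at most $k$.*

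The coefficients of φ are nonnegative and $\varphi(1)=1$, so $0\le\gamma_n\le1$.

**Algorithm 3.3** (Causal Path Extrapolation: Bounded Path Sum).

1. Measure $\mu_0,\dots,\mu_k$.
2. For $n\le k$, compute $F_n=\binom mn\sum_{i\le n}(-1)^{n-i}\binom ni\mu_i$.
3. Return $\sum_{n\le k}\gamma_nF_n$.

The second algorithm needs no bound on the path sum. It uses the following result (Buhrman et al. 1999; see de Wolf 2008, Theorem 1).

**Theorem 3.4** (Approximate Degree). *Let $D(n,\eta)$ be the least degree of a real polynomial that is within η of the indicator of the zero vector everywhere on $\{0,1\}^n$. For $2^{-n}\le\eta\le1/3$, $D(n,\eta)=\Theta(\sqrt{n\log(1/\eta)})$. This degree is attained by a univariate polynomial in the number of ones.*

**Algorithm 3.5** (Causal Path Extrapolation: Non-Interactive). *The variables are finite-valued, $\kappa=0$, and $g$ is a $[0,1]$-valued function of one variable $Y\notin\mathbf A$.*

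1. Take a polynomial $q_0$ of degree $D(N,\varepsilon/4)$ with $|q_0(s)-\mathbf 1[s=0]|\le\varepsilon/4$ for $s=0,\dots,N$.
2. With $n=\lceil\sqrt N\rceil$ and $T_n$ the Chebyshev polynomial, form the polynomial
$$q(s)=\frac{q_0(s)}{q_0(0)}\left(\frac{N\,(1-T_n(1-2s/N))}{2n^2s}\right)^2,$$
and let $k$ be its degree.
3. Write $q=\sum_{i\le k}\lambda_i\pi_i$, where $\pi_i(s)=\binom{m-s}{i}/\binom mi$ is a polynomial of degree $i$.
4. Return $\sum_{i\le k}\lambda_i\mu_i$.

Like the original path computation, both algorithms use only unconditional averages. Neither needs the graph, the causal order or a faithfulness assumption.

## 4 DISCUSSION

So far the means have been exact and the interventions have taken full control. Suppose instead that an intervention is *soft*: it takes hold of each targeted variable independently, with a probability that we can choose but that cannot exceed $p$. Otherwise the variable follows its usual mechanism.

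**Theorem 4.1** (Sample Size, Total Influence below One). *In case 1 of Theorem 2.5, consider estimating one probability $P(Y=1\mid\mathrm{do}(\mathbf A=\mathbf a))$ to within ε with confidence $2/3$. In the worst case, the number of samples required is*

1. *$(1/p)^{\Theta(\log(1/\varepsilon))}$ for soft interventions with $p\le1/2$;*
2. *$N^{\Theta(\log(1/\varepsilon))}$ for experiments of size at most $K$, if $C'\log(1/\varepsilon)\le K\le\sqrt N$ for a suitable constant $C'$.*

*The lower bounds allow adaptive designs.*

For fixed $p$, then, the sample size is polynomial in $1/\varepsilon$ and independent of $N$.

Theorem 2.3 also allows feedback. Let each mechanism consult any of the other variables. Run the system by redrawing one variable at a time, with an initial state and a finite schedule that may depend on $u$. Intervened variables keep their set values throughout, and the path sum counts all directed walks. The proof covers this case. The bound does not depend on the schedule, so it passes to any limit of the expectations.

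The theorem also bears on the search for latent common causes. In an acyclic discrete model, let $\mathbf a$ set all observed variables but $X$ and $Y$. A difference between $P(x,y\mid\mathrm{do}(\mathbf a))$ and $P(x\mid\mathrm{do}(y,\mathbf a))P(y\mid\mathrm{do}(x,\mathbf a))$ indicates confounding, and all three terms can be extrapolated.

The conjecture about non-interactive models depends on whether latent causes may modify effects. If they may, case 2 of Theorem 2.5 refutes it and gives the correct size. Our lower bounds do not address the reading on which they may not.

The constant $C$ is far too large for numerical use, and we have not optimized it. Some exponential dependence is unavoidable. Let $n\ge2k$ binary causes be naturally zero, let $\bar x$ be their mean, and put

$$P(Y=1\mid x)=\tfrac12+\tfrac12\prod_{i=0}^k\tanh\left(\tfrac{\pi\kappa}4\left(\bar x-\tfrac in\right)\right).$$

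The product is bounded by one on $|\mathrm{Im}\,\bar x|\le1/\kappa$. Cauchy's estimates therefore give interaction scale κ and path sum $1+\kappa$. No experiment of size at most $k$ on the causes moves $Y$. Yet setting all causes to one gives $P(Y=1)\ge3/4$ as long as $k+1\le e^{\pi\kappa/4}/4$.

Finally, the assumptions must come from background knowledge, since the models in our lower bounds look like models without edges in every small experiment. The restriction to approximate answers is also necessary. For every $\alpha>0$, exact identification can require size at least $N-2$ (Section A.3).

## 5 CONCLUSION

Large experiments can be approximated from small ones without linearity and without restrictions on latent common causes, provided that the path sum and the interaction scale are bounded. For acyclic binary models with bounded interaction scale, the required size at a fixed small accuracy stays bounded as $N$ grows exactly when the bound on total influence is below one. Otherwise it is of order $\sqrt N$ without interactions and of order $N$ with them. One case is left open: for $\alpha=1$ and $\kappa>0$ without latent mediators, we know only that the order lies between $\sqrt N$ and $N$.

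## A PROOFS

### A.1 BOUNDED PATH SUM

Give each coordinate $i$ a weight $z_i>0$. Write $z^S=\prod_{i\in S}z_i$ and $G(f)=\sum_{S\ne\emptyset}\delta_S(f)z^S$.

**Lemma A.1.** *Let a kernel $K$, with coefficients $c_R$ as in Definition 2.1, redraw coordinate $j$, so that $Kf(x)=\int f(y,x_{-j})K(dy\mid x)$. If $\sum_{R\ne\emptyset}c_Rz^R\le z_j$, then $G(Kf)\le G(f)$.*

*Proof.* Put $H(x,\tilde x)=\int f(y,x_{-j})K(dy\mid\tilde x)$, so that $Kf(x)=H(x,x)$. Fix $S,x,x'$. Let $A_i$ and $B_i$ replace $x_i$ by $x_i'$ in the first and second argument of $H$, respectively. Since $A_iB_i-1=(A_i-1)B_i+(B_i-1)$, the mixed difference of $Kf$ over $S$ is

$$\prod_{i\in S}(A_iB_i-1)H=\sum_{R\subseteq S}\ \prod_{i\in S\setminus R}(A_i-1)B_i\prod_{i\in R}(B_i-1)\,H.$$

Consider the term for $R$, and let $Q=S\setminus R$. The term vanishes if $j\in Q$. Otherwise let $h(y)$ be the mixed difference of $f(y,\cdot)$ over $Q$.

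If $R$ is empty, the term is an average of $h$. It is at most $\delta_S(f)\prod_Sd(x_i,x_i')$ in absolute value.

If $R$ is nonempty, the term is a mixed difference over $R$ of $\int h(y)K(dy\mid\cdot)$. The Lipschitz constant of $h$ is at most $\delta_{Q\cup\{j\}}(f)\prod_Qd(x_i,x'_i)$. So the term is at most $c_R\,\delta_{Q\cup\{j\}}(f)\prod_Sd(x_i,x'_i)$ in absolute value.

Divide by the distances, take suprema, multiply by $z^S$ and sum over $S$. This gives

$$G(Kf)\le\sum_{S\ne\emptyset,\ j\notin S}\delta_S(f)z^S+\Big(\sum_{R\neq\emptyset}c_Rz^R\Big)\sum_{Q\not\ni j}\delta_{Q\cup\{j\}}(f)z^Q\le G(f).\qquad\square$$

For each $X_j$ introduce an intervention variable $I_j$, whose value is either "idle" or a value to which $X_j$ is set. Give its range the discrete metric. Let $\tau(I)$ be the mean of $g$ under $I$, and put $w=2/\sigma$. The next lemma says that the $n$-way interactions among *interventions* have a total size that is bounded independently of $N$.

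**Lemma A.2.** *If the model has path sum $W$ and interaction scale κ, then $\sum_{S\ne\emptyset}\delta_S(\tau)(2w)^{|S|}\le\|g\|$.*

*Proof.* Fix $u$ and put $t=8w=1/(4(1+\kappa)^2W^2)$. Give $X_j$ the weight $z_j=tv_j\le1/4$, and give $I_j$ the weight $2w$. We have $v_j=1+\sum_ic_{ji}v_i$ and $\kappa tW\le1/4$. Hence

$$\Phi_j:=\sum_{R\ne\emptyset}c_{j,R}z^R\le t(v_j-1)+\sum_{n\ge2}(\kappa tW)^n\le z_j-t+2\kappa^2W^2t^2\le z_j-\frac t2.$$

Let $\tilde K_j$ equal $K_j^u$ when $I_j$ is idle, and the point mass at $I_j$ otherwise. Its coefficient for $\{I_j\}$ is at most one, because the range of $X_j$ has diameter at most one. For a nonempty set $R$ of $X$-coordinates, a mixed difference of $\tilde K_j$ over $R$ equals that of $K^u_j$ when $I_j$ is idle, and is zero otherwise. So the coefficients for $R$ and for $R\cup\{I_j\}$ are each at most $c_{j,R}$. The weighted sum of the coefficients of $\tilde K_j$ is therefore at most

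$$2w+(1+2w)\Phi_j\le\Phi_j+4w\le z_j.$$

Thus Lemma A.1 applies to every $\tilde K_j$. The conditional mean $\tau^u$ is obtained by applying these kernels to $g$ in reverse order and then fixing the $X$-coordinates. Hence

$$\sum_{S\neq\emptyset}\delta_S(\tau^u)(2w)^{|S|}\le G(g)\le\|g\|.$$

With feedback, kernels may be repeated. The initial state is then produced by kernels of the same form with constant $K_j^u$, for which $\Phi_j=0$.

To average over $U$, choose one pair of arguments for each $S$ and integrate the resulting inequality. Then apply the triangle inequality and take suprema over the choices. □

**Lemma A.3.** *Let $f$ be a real function on $\{0,1\}^m$ with $\sum_{S\ne\emptyset}\delta_S(f)w^{|S|}\le M$. Let $\mu_i$ be its average over the vectors with $i$ ones. Then steps 2 and 3 of Algorithm 3.3 return $f(1,\dots,1)$ with error at most $CMe^{-k/C}$.*

*Proof.* Extend $f$ multilinearly and put $F(p)=f(p,\dots,p)$. By Möbius inversion, the coefficient of $p^n$ in $F$ is $F_n$.

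At a point of $[0,1]^m$, the mixed derivative $\partial_Sf$ is an average of mixed differences, so $|\partial_Sf|\le\delta_S(f)$. Taylor's formula gives $|F(p+\zeta)-F(p)|\le M$ for $p\in[0,1]$ and complex $|\zeta|\le w$. Also $|F'|\le M/w$ on $[0,1]$. Hence $|F-F(0)|\le M+M/w\le\sigma M$ at all points within distance $w$ of $[0,1]$.

Let $\rho=1+e^{-\sigma}/2$. For $|\zeta|\le\rho$, the number $1-(1-e^{-\sigma})\zeta$ has positive real part, and its modulus lies between $e^{-\sigma}/2$ and 2. So

$$-\frac{\log2}\sigma\le\mathrm{Re}\,\varphi(\zeta)\le1+\frac{\log2}\sigma,\qquad|\mathrm{Im}\,\varphi(\zeta)|\le\frac\pi{2\sigma},$$

and $\varphi(\zeta)$ is within $2/\sigma=w$ of $[0,1]$. By Cauchy's estimate, the $n$th Taylor coefficient of $F\circ\varphi$ has modulus at most $\sigma M\rho^{-n}$ for $n\ge1$.

The Taylor coefficients of $F\circ\varphi$ sum to $F(\varphi(1))=F(1)$. Since $\varphi(0)=0$, those of degree at most $k$ sum to $\sum_{n\le k}\gamma_nF_n$. The error is therefore at most $\sigma M\rho^{-k}/(\rho-1)=CM\rho^{-k}$. Finally, $\log\rho\ge e^{-\sigma}/4\ge1/C$. □

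*Proof of Theorem 2.3.* Restrict τ so that each variable in $\mathbf A$ is either idle or set as in $\mathbf a$, and all others are idle. By Lemma A.2, Lemma A.3 applies with $M=\|g\|$. □

*Proof of Theorem 2.4.* Let $g=\mathbf 1[Y=1]$, so that $\|g\|=1/4$. Fix $X$ and values $\mathbf a$ for the other observed variables except $Y$. Let $f$ be the difference between τ with $X$ set to 1 and τ with $X$ set to 0, viewed as a function of which of those other variables are set. Lemma A.3 applies with

$$M_X=\sum_{S\ni I_X}\delta_S(\tau)w^{|S|-1},$$

which does not depend on $\mathbf a$. Let $\hat s(X,Y)$ be the largest absolute output over all $\mathbf a$. Its error is at most $CM_Xe^{-k/C}$. Since $|S|\le2^{|S|-1}$, Lemma A.2 gives $\sum_XM_X\le\|g\|/(2w)\le C$. □

Theorem 2.3 with $W=1/(1-\alpha)$ gives the upper bound in case 1 of Theorem 2.5. The upper bound in case 3 is trivial.

### A.2 NON-INTERACTIVE MODELS

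We show that Algorithm 3.5 has error at most $\varepsilon/2$ for $\varepsilon\le1/2$. It uses size at most $D(N,\varepsilon/4)+2\sqrt N$, so this proves the upper bound in case 2.

When $\kappa=0$ we can write $K_j^u(y\mid x)=f_0(y)+\sum_if_i(y,x_i)$. Normalize so that $\min_{x_i}f_i(y,x_i)=0$ for each $y$. Then $f_0(y)=\min_xK_j^u(y\mid x)\ge0$. Summing over $y$ shows that $\sum_yf_i(y,x_i)$ does not depend on $x_i$. So the mechanism is a mixture of rules that each consult at most one variable (compare Pfeffer 2001).

Draw $U$, the choices of rules and all remaining noise in advance. Each variable is now a function of at most one earlier variable. Trace back from $Y$, and let $B_1,\dots,B_r$ be the members of $\mathbf A$ in the order in which they are met. When $S\subseteq\mathbf A$ is set, $g$ takes a value $y_s$ that depends only on the first $B_s$ in $S$, or a value $y_{r+1}$ if there is none. Thus

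$$g=y_1+\sum_{s=1}^r(y_{s+1}-y_s)\,\mathbf 1\big[S\cap\{B_1,\dots,B_s\}=\emptyset\big].$$

The target is $Ey_1$. A random subset of size $i$ misses $s$ given variables with probability $\pi_i(s)$. Hence $\mu_i=Ey_1+\sum_{s=1}^mb_s\pi_i(s)$, where $|b_s|\le1$ and $b_s$ does not depend on $i$.

Because $T_n(1)=1$ and $T_n'(1)=n^2$, we have $\sum_i\lambda_i=q(0)=1$. So the error is at most $\sum_{s=1}^N|q(s)|$. Because $|T_n|\le1$ on $[-1,1]$, the squared factor in $q$ is at most $s^{-2}$. The error is therefore at most

$$\frac{\varepsilon/4}{1-\varepsilon/4}\cdot\frac{\pi^2}6\le\frac\varepsilon2.\qquad\square$$

### A.3 LOWER BOUNDS

The constructions must match entire joint distributions. We arrange this by masking each variable on a path with a latent random sign.

**Lemma A.4.** *Let $0<\beta\le1$, and let the real numbers $\theta_P$, $P\subseteq\{1,\dots,m\}$, satisfy $\sum_P|\theta_P|=1$. There is a non-interactive model on observed $\pm1$ variables $X,M_1,\dots,M_m,Y$, with total influence β, that has the following property. In any experiment, the unset variables among $X,M_1,\dots,M_m$ are independent fair signs. If $Y$ is unset and $S$ indexes the $M_i$ that are set, then*

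$$E[Y\mid X,M]=X\cdot T(S),\qquad T(S)=\sum_{P\cap S=\emptyset}\theta_P\beta^{|P|+1}.$$

*Proof.* Let $U$ consist of a set $P$, drawn with probability $|\theta_P|$, and independent fair signs $R_i$. Consider the path from $X$ to $Y$ through the $M_i$ with $i\in P$, in increasing order. Let $X$ and all variables off the path be independent fair signs. On the path, put

$$M_i=R_i\,\xi_i\cdot(\text{predecessor}),\qquad Y=\mathrm{sgn}(\theta_P)\Big(\prod_{i\in P}R_i\Big)\xi_Y\cdot(\text{predecessor}).$$

Here the ξ's are independent signs of mean β that are private to the mechanisms. Each mechanism has at most one parent, with influence β.

The signs $R_i$ make the unset $M_i$ fair and independent, even given $P$, $X$ and the ξ's. If $P\cap S=\emptyset$, the $R_i$ cancel, and $Y=\mathrm{sgn}(\theta_P)X\xi_Y\prod_{i\in P}\xi_i$. If $i\in P\cap S$, then $R_i$ enters $Y$ and nothing else, so $Y$ is an independent fair sign. Averaging over $P$ gives the formula. □

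If $T(S)=0$ whenever $|S|\le k$, this model agrees with the model of independent fair signs in every experiment of size at most $k$. When $X$ and all $M_i$ are set, the two values of $P(Y=1)$ differ by the *gap* $\beta|\theta_\emptyset|/2$. Here and below, surplus variables are independent fair signs.

*Case 1.* Take $\beta=\alpha$ and $\theta_P=(-1)^{|P|}\alpha^{m-|P|}(1+\alpha)^{-m}$. Then $T(S)$ is proportional to $\sum_{P\cap S=\emptyset}(-1)^{|P|}$, which is zero unless $|S|=m$. The gap is at least $(\alpha/2)^{m+1}$. Choose the largest $m$ for which this exceeds $2\varepsilon$. Then $m\le N-2$ and $k^*\ge m=\Omega(\log(1/\varepsilon))$. Taking $m=N-2$ instead proves the claim about exact identification in Section 4.

*Case 2.* Take $\beta=1$, $m=N-2$ and $k<D(m,2\varepsilon)$. Identify sets with their indicator vectors. In the supremum norm, $\mathbf 1[P=\emptyset]$ has distance greater than $2\varepsilon$ from the polynomials of degree at most $k$. By linear programming duality there is a θ orthogonal to all those polynomials, with $\sum|\theta_P|=1$ and $\theta_\emptyset>2\varepsilon$. The function $P\mapsto\mathbf 1[P\cap S=\emptyset]$ has degree $|S|$, so $T(S)=0$ for $|S|\le k$. The gap exceeds ε. Hence $k^*\ge D(N-2,2\varepsilon)$, and Theorem 3.4 applies.

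*Case 3 for $\alpha>1$, without latent mediators.* Let $\eta=\min(\alpha-1,\kappa^2/4,1/4)$ and $n=\lfloor(N-1)/2\rfloor$. Put $k=\lfloor cn\rfloor$ and $L=\sum_{i\le k}\binom ni$. By the entropy bound on binomial sums, we can choose a constant $0<c<\eta$ such that $L(1-\eta)^{n-k}\le1$.

The variables are $Z_1,\dots,Z_n\in\{0,1\}$, which are zero unless set, and signs $M_1,\dots,M_n,Y$. With $M_0=1$ and latent fair signs $R_i$, put

$$M_i=R_i\xi_iM_{i-1},\qquad Y=\Big(\prod_iR_i\Big)\xi_YM_n.$$

Write $Z_B=\prod_{i\in B}Z_i$. The variable $U$ selects one of two equally likely types.

- In the first, $\xi_i$ has mean $1-\eta+\eta Z_i$, and $\xi_Y=1$.
- In the second, $U$ also selects $B$ uniformly among the $L$ sets of size at most $k$. All $\xi_i$ equal 1, and $\xi_Y$ has mean $-L(1-\eta)^{n-|B|}\eta^{|B|}Z_B$.

In the first type the total influence is at most $1+\eta/2\le\alpha$. Each mechanism has at most one interaction, a pairwise one of size $\eta\le\kappa^2$. In the second type only the mechanism of $Y$ needs checking. With $b=|B|$, it has $b+1$ parents, and all its coefficients are at most $\eta^b$. Its total influence is at most $(b+1)\eta^b\le1$. For $2\le s\le b+1$, its $s$-way interactions sum to at most $2^{b+1}\eta^b\le(4\eta)^b\le(4\eta)^{s/2}\le\kappa^s$.

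As in Lemma A.4, the unset $M_i$ are independent fair signs and are independent of $Y$. An unset $Y$ is fair if any $M_i$ is set. Otherwise, expanding $\prod_i(1-\eta+\eta Z_i)$ gives

$$EY=\tfrac12\sum_{|B|>k}(1-\eta)^{n-|B|}\eta^{|B|}Z_B.$$

This is zero in every experiment of size at most $k$. In those experiments the model therefore agrees with the one in which the $Z_i$ are naturally zero and the other variables are independent fair signs. Setting all $Z_i=1$ gives $EY=\frac12P(\mathrm{Bin}(n,\eta)>k)\ge\frac14$ for large $n$. So $k^*>k$ when $\varepsilon<1/8$.

*Case 3 for $\alpha=1$.* Let $n=N-1$. The observed variables are $Y$ and $X_1,\dots,X_n\in\{0,1\}$, where each $X_i$ equals one unless set. Let $\bar x$ be the mean of the $X_i$.

Build a complete $r$-ary tree of binary latent mediators, of height $L$. Each leaf equals one with probability $\bar x$. Every other mediator has $r$ parents $y_1,\dots,y_r$ on the preceding level, and equals one with probability

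$$\frac1r\sum_iy_i-\eta\prod_iy_i.$$

Choose $0<\eta\le1/r$ with $\eta\binom rs\le\kappa^s$ for $2\le s\le r$. Each parent then has influence at most $1/r$, and the interaction scale is κ. Given $x$, the parents of a mediator are independent. So the last mediator $Z$ has mean $\psi^L(\bar x)$, the $L$th iterate of $\psi(s)=s-\eta s^r$. The map ψ is increasing on $[0,1]$ and fixes zero.

Fix $0<\nu<1/2$, and put $b=1/2+\nu$ and $L=\lceil1/(\eta b^r)\rceil$. An iterate above $b$ falls by at least $\eta b^r$ in the next step, so $\psi^L(1)\le b$. Also

$$\psi^L(1/2)\ge1/2-L\eta2^{-r}\ge1/2-2(2b)^{-r}.$$

For large $r$, monotonicity thus gives $|\psi^L-1/2|\le\nu$ on $[1/2,1]$.

Let $e(x)=\frac12\left(\frac12-\psi^L(\bar x)\right)$ if $\bar x\ge1/2$, and let $e(x)=0$ otherwise. Put

$$P(Y=1\mid Z,x)=\tfrac14+\tfrac12Z+e(x).$$

Since $|e|\le\nu/2$, this is a probability. It has total influence at most one and interaction scale κ once ν is small enough in terms of $n$ and κ.

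Now $P(Y=1\mid x)=1/2$ whenever $\bar x\ge1/2$. So no experiment of size at most $n/2$ distinguishes this mechanism from a fair coin. Setting all $X_i=0$ gives $P(Y=1)=1/4$. Hence $k^*>n/2$ for $\varepsilon<1/4$. This completes the proof of Theorem 2.5. □

The zero probabilities in case 3 are inessential. With a small probability, $U$ can replace either model by one of independent fair coins. This preserves the agreement and most of the gap.

### A.4 SAMPLE SIZE

*Upper bounds in Theorem 4.1.* Choose $k=\Theta(\log(1/\varepsilon))$ so that Algorithm 3.3 has error at most $\varepsilon/2$ with exact means. Its coefficients on the $\mu_i$ have absolute sum at most $(2N+1)^k$. Hoeffding's inequality gives part 2.

For part 1, let $F$ be as in Lemma A.3. A soft intervention that sets each variable in $\mathbf A$ with probability $p'$ has mean outcome $F(p')$. By Lemma A.2, $\sum_{n\ge1}|F_n|w^n\le1$. Put $h=\min(p,w/(8e))$. On $[0,1]$, the function $s\mapsto F(hs)$ is within $(8e)^{-d}$ of its Taylor polynomial of degree $d$.

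Estimate this function to within ν at $s=0,1/d,\dots,1$, and interpolate. The coefficients of the Lagrange basis polynomials have total absolute sum at most

$$\sum_{i=0}^d\frac{(2d)^d}{i!(d-i)!}\le(4e)^d.$$

For $d\ge k$ we thus obtain estimates with

$$\sum_{n\le k}|\hat F_n-F_n|\le h^{-k}\left((4e)^d\nu+2^{-d}\right).$$

This is at most $\varepsilon/2$ for suitable $d=O(k\log(1/h))$ and $\nu=e^{-O(d)}$. Since $0\le\gamma_n\le1$, step 3 does not enlarge the error. By Hoeffding's inequality, $e^{O(d)}=(1/p)^{O(\log(1/\varepsilon))}$ samples suffice.

*Lower bounds.* Use the model of case 1, whose gap exceeds $2\varepsilon$ and which has $m=\Omega(\log(1/\varepsilon))$. Let $U$ also place $M_1,\dots,M_m$ uniformly at random, in increasing order, among the $N-2$ variables between $X$ and $Y$. When all variables but $Y$ are set, the gap is unchanged.

A sample from this model can be coupled with one from the model of independent fair signs so that they agree unless all $m$ chosen variables are set. That event has probability at most $p^m$ in part 1, and at most $(K/(N-2))^m$ in part 2. Apply the coupling to successive samples of any adaptive design. A successful estimator separates the two models, so it requires total variation distance at least $1/3$ between their data. It therefore needs at least $p^{-m}/3$ or $((N-2)/K)^m/3$ samples, respectively. □
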